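\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
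\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Diffusion Models without Reach: Mean Curvature, Metric Entropy, and Statistical Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal statistical guarantees for diffusion models on manifold data assume a lower bound on the reach, and hence a bound on every principal curvature. We show that a bound on the \emph{mean} curvature suffices. Let the data have a $\beta$-H\"older density, $\beta\le1$, on an unknown closed manifold of dimension $d\ge3$ in the unit ball of $\RR^D$, with bounded volume and bounded mean curvature. The manifold may have arbitrarily thin necks, self-intersections and unbounded topology. We prove that the minimax Wasserstein rate is nevertheless $n^{-\frac{\beta+1}{d+2\beta}+o(1)}$, as on a known sphere, uniformly in $D$. We also show that, for Lipschitz densities, denoising score matching learns the score down to noise level $n^{-2/d+o(1)}$, and that this threshold is sharp. No intrinsic curvature condition can replace the mean curvature: even if the Riemannian metric is known and the density is uniform, no method improves on memorizing the sample. The main step is to determine the metric entropy exponent of the model, which gives a quantitative form of Allard's compactness theorem in every codimension.
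\end{abstract}

\section{Introduction}

Diffusion models generate data by learning the score of noisy copies of a sample and then removing the noise \citep{ho,song}. Their success in a high ambient dimension $D$ is commonly attributed to the data lying on a manifold of dimension $d\ll D$. A substantial theory supports this view. For a $\beta$-H\"older density, $n$ samples yield Wasserstein error about $n^{-\frac{\beta+1}{d+2\beta}}$ \citep{oko,ty24,adr,zhang,fu}. Replaying the training set already achieves $n^{-1/d}$, so the gap between these two rates measures generalization.

On curved supports, this gap has been obtained under a strong geometric hypothesis: the manifold has reach at least $\tau>0$. The nearest-point projection is then well defined in a tube, and the manifold is a single smooth graph at scales below $\tau$. \citet{zhang} decompose the score around this projection and ask how curvature affects generation. Their guarantee requires $n>\tau^{-(d+2\beta)}$ and carries a power of $D$ that grows as $\tau$ decreases.

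Reach is a fragile quantity. One thin neck, or two sheets that nearly touch, make it arbitrarily small, and a crossing makes it zero. It is not clear whether such features make learning harder or only defeat the available proofs. This leads to two questions.

\medskip
\noindent{\bf Q1}: {\it Can manifold data be learned at the optimal rate with no control of the reach or of the principal curvatures?}

\noindent{\bf Q2}: {\it Which kind of curvature bound allows a generative model to improve on memorization?}

\subsection{Contribution}

We answer both questions through the mean curvature vector $H$, the trace of the second fundamental form. A bound on $H$ permits arbitrarily large principal curvatures as long as they cancel. It provides neither a tubular neighborhood nor charts of a definite size.

\begin{theorem}[Informal]
Consider $\beta$-H\"older densities, $\beta\le1$, on closed $d$-manifolds of bounded volume and mean curvature, with $d\ge3$.
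\begin{enumerate}
\item The model has Wasserstein metric entropy at most $D\,\delta^{-\frac d{\beta+1}-o(1)}$. The exponent is sharp.
\item For $\beta=1$ and fixed $D$, denoising score matching is consistent down to noise level $n^{-2/d+o(1)}$. No estimator is consistent below $n^{-2/d}$.
\item The minimax Wasserstein rate is
\[
n^{-\frac{\beta+1}{d+2\beta}+o(1)},
\]
uniformly in $D$, the reach and the topology, and without a lower bound on the density.
\item If the bound on $H$ is replaced by complete knowledge of the intrinsic geometry, the minimax rate is $n^{-1/d}$.
\end{enumerate}
\end{theorem}

These results concern statistical complexity only. Our score classes are finite families given by the entropy bound, and we make no claim about network size or running time. The rate in item 3 is attained by a diffusion model whose score is selected by a minimum-distance rule, not by the least-squares loss of item 2.

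\subsection{Related Work}

The exponent $\frac{\beta+1}{d+2\beta}$ is minimax on a cube \citep{nwb}. It is also minimax on unknown $C^k$ manifolds with uniformly controlled charts, provided $\beta\le k-1$ \citep{divol,ty23}. Our range $\beta\le1$ is the one that this theory covers under a bound on the full second fundamental form. For diffusion models, the exponent was obtained on manifolds of positive reach by \citet{ty24}, and \citet{adr} removed the polynomial dependence on $D$. \citet{zhang} and \citet{fu} construct score networks with explicit dependence on the geometry. These works allow larger $\beta$ and treat neural networks, which we do not. \citet{cbb} require no regularity of the support and obtain rates of the type $n^{-1/d}$. Mean curvature also appears in the small-noise expansion of the score inside the reach tube; see \citet{shh} and the references there.

On the geometric side, submanifolds with bounded volume and mean curvature are precompact as varifolds \citep{allard}. Allard's regularity theorem applies only where a single sheet is present. For several sheets, the tilt of the tangent planes is known to decay at almost every point \citep{brakke,menne13}, below a scale that depends on the point. Quantitative stratification \citep{cn,nv} gives uniform bounds on the set of points that are far from flat at \emph{all} scales in a range. \citet{openai} recently bounded the Hausdorff dimension of the singular set of a stationary integral varifold. We need an estimate that is uniform over the class and holds at each single scale, and we prove it from the classical first variation tools. Borrowed techniques are credited where they are used.

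\paragraph{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms and $\cB(x,r)$ for a closed ball. For an orthogonal projector $E$ we put $E^\perp=I-E$. A set is $r$-separated if its points are at mutual distance greater than $r$. The covering number in the Wasserstein distance $W_1$, with centers in the set, is $\cN(\delta,\cdot)$. The number $\gamma\in(0,1)$ is an arbitrarily small slack in exponents. Unless stated otherwise, the constants $C,c$ and the thresholds implicit in ``small'' and ``large'' depend only on $\gamma$ and on the parameters $d,\beta,V,\kappa,C_f$ below. They never depend on $D$.

\section{Preliminary: Mean Curvature and Diffusion Model}

\subsection{Manifolds with Bounded Mean Curvature}

Let $\cM$ be a compact $d$-manifold without boundary, possibly disconnected, smoothly immersed in $\RR^D$. We assume $d\ge3$. We use the same letter for a point and its image, so ambient sets also denote their preimages in $\cM$. Let $\mu$ be the volume measure, $d_\cM$ the geodesic distance and $\Pi_x$ the projector onto $T_x\cM$. The mean curvature vector $H$ satisfies the first variation formula
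\begin{equation}\label{eq:fv}
\int\dv_\cM\xi\ud\mu=-\int\langle H,\xi\rangle\ud\mu\qquad\text{for all Lipschitz }\xi:\cM\to\RR^D .
\end{equation}
Here $\dv_\cM\xi=\sum_i\langle e_i,\partial_{e_i}\xi\rangle$ for an orthonormal tangent basis $(e_i)$.

\begin{assumption}[Data Domain]\label{as:M}
$\cM\subset\cB(0,1)$, $\mu(\cM)\le V$ and $|H|\le\kappa$.
\end{assumption}

\begin{assumption}[Data Distribution]\label{as:f}
The data distribution is $P=f\mu$, where $0\le f\le C_f$ and $|f(x)-f(y)|\le C_f\,d_\cM(x,y)^\beta$, with $\beta\in(0,1]$.
\end{assumption}

We denote by $\cP$ the set of all such distributions on $\RR^D$. The disjoint union of two admissible manifolds is admissible with $2V$ in place of $V$. We use this repeatedly.

\paragraph{Examples}
The sphere $\mathbb S^3$ contains embedded minimal surfaces of every genus $m$ with area below $8\pi$ \citep{lawson,kusner}. Their products with $\mathbb S^{d-2}$, scaled by $1/\sqrt2$, satisfy Assumption~\ref{as:M} with $V$ and $\kappa$ independent of $m$. By the Gauss--Bonnet theorem their sectional curvature is unbounded and their reach is $O(m^{-1/2})$. Unions of a bounded number of admissible manifolds, crossing or touching in any way, are further examples.

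\begin{lemma}[Classical estimates]\label{lem:basic}
Under Assumption~\ref{as:M}, the following hold.
\begin{enumerate}
\item[(a)] $\mu(\cB(x,r))\le Cr^d$ for all $x\in\RR^D$ and $r>0$, and $\mu(\cB(x,r))\ge cr^d$ for $x\in\cM$ and $r\le4$. Hence, for $s\le r$, an $s$-separated subset of $\cM\cap\cB(x,r)$ has at most $C(r/s)^d$ points.
\item[(b)] If $u\ge0$ is convex and $1$-Lipschitz on $\RR^D$, $x\in\cM$ and $r\le1$, then $u(x)\le Cr^{-d}\int_{\cB(x,r)}u\ud\mu+Cr^2$.
\item[(c)] For an orthogonal projector $N$, points $x,a\in\RR^D$ and $r\le1$,
\[
\int_{\cB(x,r)}|N\Pi_y|^2\ud\mu(y)\le Cr^{-2}\int_{\cB(x,2r)}|N(y-a)|^2\ud\mu(y)+Cr^{d+2}.
\]
\item[(d)] There is a constant $v_0>0$ such that $\|u\|_{L^{d/(d-1)}(\mu)}\le C\int|\nabla_\cM u|\ud\mu$ for all Lipschitz $u$ with $\mu(u\ne0)\le v_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the monotonicity formula \citep[\S17]{simon}. For (b) we may take $u$ smooth and $r\le d/(2\kappa)$. Then $\Delta_\cM u\ge-\kappa$, so $u+\frac\kappa d|\cdot-x|^2$ is subharmonic on $\cM\cap\cB(x,r)$. The mean value inequality of \citet{ms} applies to it. For (c), use $\xi=\chi^2N(y-a)$ in \eqref{eq:fv} with a cutoff $\chi$, and apply Young's inequality. Part (d) is the Sobolev inequality of \citet{ms}, with the term $\int|Hu|$ absorbed by H\"older's inequality.
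\end{proof}

\subsection{Diffusion Model}

The forward process is $\mathrm dX_t=-\frac12X_t\ud t+\mathrm dB_t$ with $X_0\sim P$. Given $X_0$, the state $X_t$ has law $\mathsf N(\alpha_tX_0,h_tI)$, where $\alpha_t=e^{-t/2}$ and $h_t=1-e^{-t}$. We call $\sqrt{h_t}$ the noise level. The law and density of $X_t$ are $P_t$ and $p_t$, and we write $Q_t$ and $q_t$ when $X_0\sim Q$. Given samples $x_1,\dots,x_n$ and a class $\mathcal F$, denoising score matching returns
\begin{equation}\label{eq:erm}
\hat s\in\argmin_{s\in\mathcal F}\ \frac1n\sum_{i=1}^n\int_{t_0}^\infty\EE\Big[\Big|s(X_t,t)+\frac{X_t-\alpha_tx_i}{h_t}\Big|^2\ \Big|\ X_0=x_i\Big]\ud t .
\end{equation}
Samples are generated by the backward process
\begin{equation}\label{eq:back}
\mathrm dY_t=\big[\tfrac12Y_t+\hat s(Y_t,T-t)\big]\ud t+\mathrm d\bar B_t,\qquad Y_0\sim\mathsf N(0,I).
\end{equation}
If $\hat s=\nabla\log q_t$ for a compactly supported $Q$, then $Y_T$ given $Y_0=y$ has the law of $X_0\sim Q$ given $X_T=y$ \citep{hp}.

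\section{Structure in Score Function and Tangent Spaces}\label{sec:structure}

\subsection{Warmup: Score Decomposition without Projection}

Without reach there is no nearest-point projection. We can still split the score along the tangent space at the unobserved clean point.

\begin{lemma}\label{lem:decomp}
If $f$ is positive and Lipschitz, then for all $t>0$ and $x\in\RR^D$,
\[
\nabla\log p_t(x)=\frac1{\alpha_t}\EE\big[(\nabla_\cM\log f+H)(X_0)\mid X_t=x\big]-\frac1{h_t}\EE\big[\Pi_{X_0}^\perp(x-\alpha_tX_0)\mid X_t=x\big].
\]
\end{lemma}

\begin{proof}
Let $k=\exp(-|x-\alpha_ty|^2/2h_t)$. Then $\nabla_xk=-\alpha_t^{-1}\Pi_y\nabla_yk-h_t^{-1}\Pi_y^\perp(x-\alpha_ty)k$. Using $\xi=fkv$ in \eqref{eq:fv} for constant vectors $v$ gives $\int f\,\Pi_y\nabla_yk\ud\mu=-\int k(\nabla_\cM f+fH)\ud\mu$. Divide by $\int kf\ud\mu$.
\end{proof}

This is a manifold version of the target score identity \citep{tsm}. The only curvature it displays is $H$, on the same footing as one derivative of the density. This suggests that a manifold with bounded mean curvature is no harder to learn than a Lipschitz density. The obstacle is the second term, which averages $\Pi^\perp$ over all sheets near $x$. Nothing controls the oscillation of these projectors pointwise.

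\subsection{Averaged Regularity of Tangent Spaces}

We measure this oscillation by the local tilt
\[
\cT_r(x)^2=r^{-d}\int_{\cB(x,r)}|\Pi_y-\Pi_x|^2\ud\mu(y),\qquad x\in\cM .
\]

\begin{proposition}\label{prop:tilt}
Under Assumption~\ref{as:M}, $\int\cT_r^2\ud\mu\le Cr^{1-\gamma}$ for all $r>0$.
\end{proposition}

The proof is in Appendix~\ref{app:tilt}. The exponent cannot exceed $1$, as two great $d$-spheres crossing in $\mathbb S^{d+1}$ show. Since the estimate allows several sheets, it can be applied to the union of two unrelated manifolds.

\begin{corollary}\label{cor:tangent}
Let $P,P'\in\cP$ live on $\cM,\cM'$. If a coupling $\pi$ of $P$ and $P'$ on $\cM\times\cM'$ satisfies $\int|y-y'|\ud\pi\le\epsilon\le2$, then
\[
\int|\Pi_y-\Pi_{y'}|\ud\pi\le C\epsilon^{(1-\gamma)/2}.
\]
\end{corollary}

\paragraph{Implication for Local Geometry}
Within $\cP$, a model that is accurate in Wasserstein distance also has nearly correct tangent spaces on average. For single graphs this is the interpolation of first derivatives between a function and its Laplacian. The corollary shows that it survives necks, crossings and changes of topology.

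\section{Approximating the Model using a Finite Class}\label{sec:entropy}

To keep track of the ambient dimension, we count distributions that lie near a finite dictionary $\cX\subset\cB(0,2)$. Let
\[
\cP(\cX,\delta_0)=\Big\{P\in\cP:\int\dist(y,\cX)\ud P(y)\le\delta_0\Big\}.
\]

\begin{theorem}[Metric entropy]\label{thm:entropy}
For all small $\delta$ and every nonempty finite $\cX\subset\cB(0,2)$,
\[
\log\cN\big(\delta,\cP(\cX,\delta^{1+\gamma})\big)\le\delta^{-\frac d{\beta+1}-\gamma}\log(2|\cX|),
\qquad
\log\cN(\delta,\cP)\le D\,\delta^{-\frac d{\beta+1}-\gamma}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:entropy}.

\paragraph{Influence of Curvature}
H\"older densities on one fixed sphere already have entropy of order $\delta^{-d/(\beta+1)}$. Thus letting the manifold range over all of Assumption~\ref{as:M} does not change the exponent. For normalized volume measures the bound is $D\delta^{-d/2-\gamma}$, which has the exponent of $C^2$ graphs. It passes to the closure of the class, and so covers the singular limits in Allard's compactness theorem.

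\subsection{Proof Sketch of Theorem~\ref{thm:entropy}}

There are no charts in which to expand, so we argue by successive refinement. Fix $P_0$ on $\cM_0$. We count the bits needed to describe, to accuracy $\epsilon/2$, a distribution $P$ within distance $\epsilon$ of $P_0$.

\noindent$\bullet$ {\bf Step 1. Local views.} To each $x\in\cM_0$ we attach the difference $P-P_0$ as seen from $x$ at all scales. These views control Wasserstein distances.

\noindent$\bullet$ {\bf Step 2. Slow variation.} Moving $x$ along $\cM_0$ is nearly a motion along the manifold of $P$, by Section~\ref{sec:structure}. Hence the view has total variation about $\epsilon^{\beta/(\beta+1)}$.

\noindent$\bullet$ {\bf Step 3. Encoding one view.} A view is needed only to modest relative accuracy, so a few dictionary points describe it.

\noindent$\bullet$ {\bf Step 4. Counting.} A Poincar\'e inequality with many centers shows that about $\epsilon^{-d/(\beta+1)}$ views represent all the others.

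\section{Sample Complexity of Score and Distribution Estimation}\label{sec:stat}

\subsection{Score Estimation}

Let $\beta=1$ and let $\cC$ be a smallest $\delta$-net of $\cP$, with $\delta=(\sqrt{t_0}/n)^{2/(d+2)}$. Let $\mathcal F$ consist of the scores of the mixtures $(1-\frac1n)Q+\frac1n\mathsf N(0,I)$ for $Q\in\cC$.

\begin{theorem}[Score estimation]\label{thm:score}
Suppose Assumptions~\ref{as:M} and~\ref{as:f} hold with $\beta=1$. For large $n$ and $t_0\in[n^{-4/d},1]$, the minimizer \eqref{eq:erm} satisfies
\[
\EE\int_{t_0}^\infty\|\hat s(\cdot,t)-\nabla\log p_t\|_{L^2(P_t)}^2\ud t\le CD^2n^\gamma\big(n\,t_0^{d/4}\big)^{-\frac2{d+2}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:score}.

\paragraph{Resolution below the Sample Spacing}
Neighboring samples are about $n^{-1/d}$ apart. The score is learned down to the square of this distance, even if the reach is far smaller than the noise.

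\subsection{Distribution Estimation}

Split the sample into two halves and put $\delta=n^{-\frac{\beta+1}{d+2\beta}}$ and $\gamma_0=\gamma/(10d^2)$.
\begin{enumerate}
\item Let $\cX$ be the set of points in $\cB(0,2)$ that are linear combinations of at most $\lceil n^{\gamma_0}\rceil$ samples from the first half, with coefficients in $n^{-1}\mathbb Z\cap[-1,1]$.
\item Let $\cC$ be a smallest $\delta$-net of $\cP(\cX,\delta^{1+\gamma_0})$. If this class is empty, let $\cC$ consist of one fixed element of $\cP$.
\item For each pair in $\cC$, choose a $1$-Lipschitz function attaining their $W_1$ distance. Let $\cG$ be the set of these functions. With $P^{(n)}$ the empirical measure of the second half, select
\[
\hat Q\in\argmin_{Q\in\cC}\ \max_{g\in\cG}\Big|\int g\ud(Q-P^{(n)})\Big|.
\]
\end{enumerate}
Run \eqref{eq:back} with the score of $\hat Q$ and $T=\log(nD)$, and let $\hat P$ be the law of $Y_T$.

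\begin{theorem}[Distribution recovery]\label{thm:dist}
Suppose Assumptions~\ref{as:M} and~\ref{as:f} hold. Then for every $D$ and all $n\ge2$,
\[
\EE\,W_1(\hat P,P)\le C\,n^{-\frac{\beta+1}{d+2\beta}+\gamma},\qquad C=C(d,\beta,V,\kappa,C_f,\gamma).
\]
\end{theorem}

The proof is in Appendix~\ref{app:dist}. The selection rule follows \citet{yatracos}; pairwise potentials serve as discriminators in \citet{sal}.

\paragraph{Dependence on Ambient Dimension}
As in \citet{adr}, we remove $D$ by working in spans of nearby samples. Here a ball of radius $s$ need not be close to a $d$-plane. We show that it is still within $Cs^2$ of a subspace of dimension $s^{-\gamma}$, which is enough.

\subsection{Lower Bounds}

\begin{proposition}\label{prop:lower}
Let $D\ge d+2$, let $V,\kappa,C_f$ exceed a constant depending on $d$, and let $n$ be large. Then
\[
\inf_{\hat P}\sup_{P\in\cP}\EE\,W_1(\hat P,P)\ge c\,n^{-\frac{\beta+1}{d+2\beta}} .
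\]
Moreover, if $t_0\le n^{-4/d}$, then $\inf_{\hat s}\sup_{P\in\cP}\EE\int_{t_0}^\infty\|\hat s(\cdot,t)-\nabla\log p_t\|^2_{L^2(P_t)}\ud t\ge c$.
\end{proposition}

The first bound is the standard one \citep{nwb,divol}. The next result shows that no assumption on sectional curvature, Ricci curvature or injectivity radius can replace the bound on $H$.

\begin{theorem}[Intrinsic geometry does not help]\label{thm:intrinsic}
Fix any closed Riemannian $d$-manifold $(\cM,\mathfrak g)$, for example a flat torus, and let $D\ge D_0(d)$. Let $\cP_{\mathfrak g}$ be the set of images of its uniform distribution under smooth isometric embeddings into $\cB(0,1)\subset\RR^D$. Then
\[
\inf_{\hat P}\sup_{P\in\cP_{\mathfrak g}}\EE\,W_1(\hat P,P)\ge c_{\mathfrak g}\,n^{-1/d}\qquad\text{for all }n\ge n_{\mathfrak g}.
\]
\end{theorem}

The empirical measure attains this rate \citep{dudley}. Both results are proved in Appendix~\ref{app:lower}.

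\section{Conclusion}

For densities of smoothness at most one, bounds on the volume and the mean curvature give the same sample complexity exponent as a known smooth support. Reach, individual principal curvatures, topology and ambient dimension do not enter, and intrinsic curvature bounds are no substitute. Several questions remain. We have not removed the factor $n^\gamma$ or optimized the dependence on $V$ and $\kappa$, and we do not treat $\beta>1$ or manifolds with boundary. It is also open whether an efficiently trained score network attains these rates.

\appendix

\section{Proofs in Section~\ref{sec:structure}}\label{app:tilt}

\subsection{Proof of Proposition~\ref{prop:tilt}}

We compare the tilt at two scales, weighted by an exponential of the density ratio. Where the ratio drops between the scales, the weight provides a gain. Among the remaining points, those with large tilt form a set of codimension almost one. Those with small tilt are handled by integrating by parts in two variables.

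\subsubsection{Density Ratio and Weighted Tilt}

Unless indicated otherwise, integrals are in $y$ against $\mu$, and $z=y-x$. For $x\in\RR^D$, $s>0$ and a rank-$d$ orthogonal projector $E$, define
\[
e_E(x,s)^2=s^{-d}\!\int_{\cB(x,s)}\!|\Pi_y-E|^2,\qquad\theta(x,s)=\min_Ee_E(x,s),\qquad b(x,s)^2=s^{-d-2}\!\int_{\cB(x,s)}\!|\Pi_y^\perp z|^2 .
\]
Both $s^de_E^2$ and $s^d\theta^2$ increase with the ball. Any two rank-$d$ projectors satisfy $|E^\perp E'|^2=\frac12|E-E'|^2$. The triangle inequality and Lemma~\ref{lem:basic}(a) give
\begin{equation}\label{eq:Ttheta}
\int_{\cB(x,L)}\cT_s^2\ud\mu\le CL^d\theta(x,2L)^2\qquad\text{for }s\le L .
\end{equation}
Taking $s=L=r$ and integrating over $x$ shows that it suffices to bound $\int\theta(x,r)^2\ud\mu(x)$ for small $r$.

Let $\phi(u)=(1-u)_+^3$, evaluated at $|z|^2/s^2$ when no argument is shown. Put
\[
\Theta(x,s)=s^{-d}\int\phi+C_0s .
\]
Using $\xi=\phi z$ in \eqref{eq:fv} gives
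\[
s\,\partial_s\Theta=s^{-d}\int\Big(2|\phi'|\frac{|\Pi_y^\perp z|^2}{s^2}+\phi\langle H,z\rangle\Big)+C_0s .
\]
We fix $C_0$ so that the last term dominates the term containing $H$. Then $\Theta$ is nondecreasing in $s$, satisfies $0\le\Theta\le C$ for $s\le1$, and
\begin{equation}\label{eq:drop}
b(x,s)^2\le C\big(\Theta(x,4s)-\Theta(x,2s)\big).
\end{equation}
The derivative of $\Theta$ in $x$ along a vector $v$ is $-2s^{-d-2}\int\phi'\langle z,v\rangle$. By \eqref{eq:fv} with $\xi=\phi v$, the part involving $\langle\Pi_yz,v\rangle$ is at most $C|v|$. Hence
\begin{equation}\label{eq:grad}
|\partial_v\Theta(x,s)|\le\frac Cs\,b(x,s)\Big(s^{-d}\int_{\cB(x,s)}|\Pi_y^\perp v|^2\Big)^{1/2}+C|v| .
\end{equation}

Let $\lambda$ be large. In this proof, constants $C$ do not depend on $\lambda$, while constants $C_\lambda$ may. Set
\[
\Lambda=\log\lambda,\qquad\varepsilon=\lambda^{-2}\Lambda^{-4},\qquad L=\lambda r,\qquad\bar L=200L,
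\]
and assume that $r$ is so small that $\bar L\le\varepsilon$. Define
\[
w(x,s)=e^{\Theta(x,s)/\varepsilon},\qquad\bar w(x,s)=\max_{\cM\cap\cB(x,s)}w(\cdot,s),\qquad G(s)=\int\bar w(x,s)\min\{\theta(x,s),\lambda^{-1}\}^2\ud\mu(x).
\]
We will prove, for a sequence of $\lambda$ tending to infinity, that
\begin{equation}\label{eq:rec}
G(r)\le C\lambda^{\gamma-1}G(\bar L)+C_\lambda r .
\end{equation}
This implies the proposition. Indeed, fix $\lambda$ with $C\lambda^{\gamma-1}\le\frac12(200\lambda)^{2\gamma-1}$. Then $F(r)=r^{2\gamma-1}G(r)$ satisfies $F(r)\le\frac12F(200\lambda r)+C_\lambda$ for small $r$, so $F$ is bounded. Since $\bar w\ge1$ and $\theta\le C$, we get $\int\theta(x,r)^2\ud\mu\le C_\lambda r^{1-2\gamma}$. It remains to replace $\gamma$ by $\gamma/2$.

For an $L$-separated set $\{x_i\}\subset\cM$, write
\[
B_i=\cM\cap\cB(x_i,L),\qquad w_i=\max_{B_i}w(\cdot,4L),\qquad\theta_i=\min\{\theta(x_i,9L),\lambda^{-1}\}.
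\]
The integrand of $G(\bar L)$ is at least $cw_i\theta_i^2$ on the disjoint balls $\cB(x_i,L/2)$. Therefore
\begin{equation}\label{eq:sum}
\sum_iL^dw_i\theta_i^2\le C\,G(\bar L).
\end{equation}

Call $x\in\cM$ \emph{pinched} if $\Theta(x,\bar L)-\Theta(x,r)\le(d+1)\Lambda\varepsilon$. A pinched point is \emph{flat} if $\theta(x,L)\le\lambda^{-1}$ and \emph{singular} otherwise. For $x\in\cM$, let $x^*\in\cM\cap\cB(x,r)$ be a measurably chosen point attaining $\bar w(x,r)$. We split the integral $G(r)$ according to the type of $x^*$.

If $x^*$ is not pinched, then $\bar w(x,r)\le\lambda^{-d-1}\bar w(x,\bar L)$. Also $\theta(x,r)^2\le(200\lambda)^d\theta(x,\bar L)^2$. These points therefore contribute at most $C\lambda^{-1}G(\bar L)$. Lemmas~\ref{lem:sing} and~\ref{lem:flat} treat the other two types and complete the proof of \eqref{eq:rec}.

\subsubsection{Pinched Points}

By \eqref{eq:drop}, a pinched point $x$ has $b(x,s)^2\le C\Lambda\varepsilon$ for all $s\in[r,50L]$.

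\begin{lemma}\label{lem:pinch}
If $x$ is pinched, $E$ has rank $d$ and $s,s'\in[r,12L]$, then
\[
e_E(x,s)+\frac1s\max_{y\in\cM\cap\cB(x,s)}|E^\perp(y-x)|\le C\big(e_E(x,s')+\lambda^{-1}\Lambda^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $I(s)=s^{-d-2}\int\phi|E^\perp z|^2$. Using $\xi=\phi|E^\perp z|^2z$ in \eqref{eq:fv} gives
\[
sI'(s)=s^{-d-2}\int\Big(\langle H,\xi\rangle-2\phi\langle E^\perp z,\Pi_y^\perp z\rangle-2\phi'|E^\perp z|^2\frac{|\Pi_y^\perp z|^2}{s^2}\Big).
\]
Thus $|sI'|\le C(s+b\sqrt I+b^2)$. On $[r,50L]$ we have $s\le\varepsilon$, so $|s\,\partial_s\sqrt{I+\Lambda\varepsilon}|\le C\sqrt{\Lambda\varepsilon}$. Integrating against $\mathrm ds/s$ yields
\[
I(4s)\le2I(s')+C\Lambda^3\varepsilon=2I(s')+C\lambda^{-2}\Lambda^{-1}.
\]
Since $|E^\perp z|\le|\Pi_y^\perp z|+|\Pi_y-E||z|$, we have $I(s')\le2b(x,s')^2+2e_E(x,s')^2$. Finally, Lemma~\ref{lem:basic}(b) and (c) bound the left side of the claim by $C(\sqrt{I(4s)}+s)$.
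\end{proof}

The next lemma is a linear form of cone splitting \citep{cn}.

\begin{lemma}\label{lem:sing}
There is a constant $\eta\in(0,1)$ such that, if $\lambda$ is a large power of $1/\eta$, the points with $x^*$ singular contribute at most $C\lambda^{\gamma-1}G(\bar L)$ to $G(r)$.
\end{lemma}

\begin{proof}
Let $S$ be the set of singular points, $a_0\in S$ and $s\in[r,L]$. We claim that for fixed $\eta$ and large $\lambda$, the set $S\cap\cB(a_0,s)$ lies within $\eta s$ of an affine $(d-1)$-plane.

Otherwise it contains points $a_1,\dots,a_d$ such that each $a_j$ is at distance more than $\eta s$ from the affine span of $a_0,\dots,a_{j-1}$. Let $E$ project onto the span of the vectors $a_j-a_0$. Gram--Schmidt orthogonalization gives
\[
|\Pi_y-E|^2=2|\Pi_y^\perp E|^2\le C_\eta s^{-2}\sum_{j=1}^d|\Pi_y^\perp(a_j-a_0)|^2\le C_\eta s^{-2}\sum_{j=0}^d|\Pi_y^\perp(y-a_j)|^2 .
\]
Hence $e_E(a_0,s)^2\le C_\eta\sum_jb(a_j,2s)^2\le C_\eta\Lambda\varepsilon$. Lemma~\ref{lem:pinch} then gives $\theta(a_0,L)\le C_\eta\lambda^{-1}\Lambda^{-1/2}\le\lambda^{-1}$. This contradicts $a_0\in S$ and proves the claim.

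By the claim and Lemma~\ref{lem:basic}(a), $S\cap\cB(a_0,s)$ is covered by $C\eta^{1-d}$ balls of radius $\eta s$ centered in $S$. Fix $\eta$ with $C\le\eta^{-\gamma}$. By iteration, $S\cap\cB(a_0,L)$ is covered by $\lambda^{d-1+\gamma}$ balls of radius $r$.

Now let $\{x_i\}$ be a maximal $L$-separated subset of $S$. The set $\{x:x^*\in S\cap B_i\}$ has measure at most $C\lambda^{\gamma-1}L^d$. On this set the integrand of $G(r)$ is at most $w_i\lambda^{-2}\le Cw_i\theta_i^2$. We conclude by \eqref{eq:sum}.
\end{proof}

\begin{lemma}\label{lem:flat}
For large $\lambda$, the points with $x^*$ flat contribute at most $C\Lambda^2\lambda^{-1}G(\bar L)+C_\lambda r$ to $G(r)$.
\end{lemma}

\begin{proof}
\emph{An identity in two variables.} Let $\Xi(x,z)\in\RR^D$ be Lipschitz in $x\in\cM$ and $C^1$ in $z$. Apply \eqref{eq:fv} in $y$ to $\Pi_x^\perp\Xi(x,y-x)$, and in $x$ to $\Pi_y^\perp\Xi(x,y-x)$. Integrate each identity in the other variable and subtract. With $\Delta=\Pi_x-\Pi_y$ we have $\Pi_y\Pi_x^\perp+\Pi_x\Pi_y^\perp=\Delta^2$. Therefore
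\begin{equation}\label{eq:two}
\iint\tr(\Delta^2\partial_z\Xi)\ud\mu\ud\mu\le C\iint\big(|\Delta|\,|\nabla_1\Xi|+|\Xi|\big)\ud\mu\ud\mu ,
\end{equation}
where $\nabla_1$ is the derivative along $\cM$ in the first argument, at fixed $z$.

\emph{The test field.} Let $U=\{x\in\cM:\theta(x,8L)\le C_1/\lambda\}$. By Lemma~\ref{lem:pinch}, we can fix $C_1\ge1$ so that $U$ contains every point of $\cM$ within $L$ of a flat point. For $x\in\cM$ define
\[
\chi(x)=\Big(1-\frac{\dist(x,U)}L\Big)_+,\qquad W(x)=\chi(x)w(x,L),\qquad N(x)=\frac{\int\phi(|z|^2/L^2)\,\Pi_y^\perp}{\int\phi(|z|^2/L^2)} .
\]
The matrix $N$ is symmetric with $0\preceq N\preceq I$, and for every $E$,
\begin{equation}\label{eq:N}
|N(x)-E^\perp|+L|\nabla_\cM N(x)|\le Ce_E(x,L).
\end{equation}
Let $\psi(v)=v(1+\lambda^2|v|^2/r^2)^{-1/2}$. Then $|\psi|\le r/\lambda$ and $(1+\lambda^2|v|^2/r^2)^{-3/2}I\preceq\nabla\psi(v)\preceq I$. We take
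\[
\Xi(x,z)=W(x)\,\phi\big(|z|^2/16r^2\big)\,N(x)\,\psi\big(N(x)z\big).
\]
In $\tr(\Delta^2\partial_z\Xi)$, differentiating $\psi$ produces the nonnegative term
\[
k(x,y)=W(x)\,\phi\big(|z|^2/16r^2\big)\tr\big(\Delta N\,\nabla\psi(Nz)\,N\Delta\big).
\]
Differentiating $\phi$ produces a term of size at most $C\lambda^{-1}W|\Delta|^2$, supported in $|z|\le4r$. Thus \eqref{eq:two} gives
\begin{equation}\label{eq:J}
J:=r^{-d}\iint k\le C\int\Big[\frac W\lambda\cT_{4r}^2+\cT_{4r}\Big(\frac r\lambda|\nabla_\cM W|+rW|\nabla_\cM N|\Big)\Big]\ud\mu+C_\lambda r .
\end{equation}

\emph{Upper bound for $J$.} The integrand on the right vanishes almost everywhere outside $\{\chi>0\}$. Let $\{x_i\}$ be a maximal $L$-separated subset of $\{\chi>0\}$. Each $x_i$ is within $L$ of $U$, so $\theta(x_i,2L)\le C\theta_i$. We claim that almost everywhere on $B_i$,
\[
|\nabla_\cM N|\le\frac{C\theta_i}L,\qquad|\nabla_\cM\chi|\le\frac{C\lambda\theta_i}L,\qquad|\nabla_\cM w(\cdot,L)|\le\frac{C\lambda\Lambda^2w_i\cT_L}L+C_\lambda .
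\]
The first bound is \eqref{eq:N}. For the second, $\nabla_\cM\chi=0$ almost everywhere on $U$, and $\theta_i\ge c/\lambda$ if $B_i\not\subset U$. For the third, use \eqref{eq:grad} with a unit vector $v\in T_x\cM$, for which $|\Pi_y^\perp v|\le|\Pi_y-\Pi_x|$. Then note that $\varepsilon^{-1/2}=\lambda\Lambda^2$, and that \eqref{eq:drop} and $\sqrt u\le e^u$ give
\[
w(x,L)\,b(x,L)/\sqrt\varepsilon\le Cw(x,4L)\le Cw_i .
\]
Insert these bounds in \eqref{eq:J} and use \eqref{eq:Ttheta} and Cauchy--Schwarz. The integral over $B_i$ is at most $C\Lambda^2\lambda^{-1}L^dw_i\theta_i^2+C_\lambda rL^d$. By \eqref{eq:sum},
\[
J\le C\Lambda^2\lambda^{-1}G(\bar L)+C_\lambda r .
\]

\emph{Lower bound for $J$.} Let $a\in\cM$ with $a^*$ flat, let $B=\cM\cap\cB(a,r)$, and let $E$ attain $\theta(a^*,L)$. By Lemma~\ref{lem:pinch} and \eqref{eq:N}, all $x\in B$ satisfy
\begin{equation}\label{eq:flat}
e_E(a^*,2r)+e_E(a^*,2L)+|N(x)-E^\perp|\le C/\lambda,\qquad|E^\perp(x-a^*)|\le Cr/\lambda .
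\end{equation}

We first compare the weights. For $v=x-a^*$, \eqref{eq:flat} gives $L^{-d}\int_{\cB(a^*,2L)}|\Pi_y^\perp v|^2\le Cr^2/\lambda^2$. Together with $b(a^*,2L)\le C/\lambda$, this gives $b(\cdot,L)\le C/\lambda$ on the segment from $a^*$ to $x$. By \eqref{eq:grad},
\[
|\Theta(x,L)-\Theta(a^*,L)|\le C\lambda^{-3}+Cr\le\varepsilon .
\]
Since $\chi(x)=1$, we get $W(x)\ge e^{-1}w(a^*,L)\ge e^{-1}\bar w(a,r)$.

Next let $B'=\{y\in B:|\Pi_y-E|\le\frac14\}$. By \eqref{eq:flat} and Markov's inequality, $\mu(B')\ge cr^d$. For $x\in B$ and $y\in B'$ we have $|z|\le2r$, $|N(x)z|\le Cr/\lambda$ and $|N(x)-\Pi_y^\perp|\le\frac12$. The last bound implies
\[
|N(x)\Delta|\ge|\Pi_y^\perp\Delta|-\tfrac12|\Delta|=\big(\tfrac1{\sqrt2}-\tfrac12\big)|\Delta| .
\]
Hence $k(x,y)\ge c\,\bar w(a,r)|\Pi_x-\Pi_y|^2$ on $B\times B'$. Each $\Pi_y$ is a competitor in the definition of $\theta(a,r)$, so
\[
\bar w(a,r)\theta(a,r)^2\le Cr^{-2d}\iint_{B\times B}k .
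\]
Integrate over all $a$ with $a^*$ flat. A given pair $(x,y)$ is counted for a set of $a$ of measure at most $Cr^d$. The total is therefore at most $CJ$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tangent}}

Define $\cT$ on the disjoint union of $\cM$ and $\cM'$. Suppose $|y-y'|\le s\le4$. Averaging $|\Pi_y-\Pi_{y'}|\le|\Pi_y-\Pi_a|+|\Pi_a-\Pi_{y'}|$ over $a\in\cB(y,s)$ gives
\[
|\Pi_y-\Pi_{y'}|\le C\big(\cT_{2s}(y)+\cT_{2s}(y')\big).
\]
Group the pairs by the least $k\ge0$ with $|y-y'|\le2^k\epsilon$. Group $k$ has mass at most $2^{1-k}$, and both marginals of $\pi$ have density at most $C_f$. By Cauchy--Schwarz and Proposition~\ref{prop:tilt}, the integral is at most
\[
C\sum_{k\ge0}2^{-k/2}(2^k\epsilon)^{(1-\gamma)/2}\le C\epsilon^{(1-\gamma)/2}.\tag*{\qed}
\]

\section{Proofs in Section~\ref{sec:entropy}}\label{app:entropy}

\subsection{Two Auxiliary Tools}

Thin necks destroy the usual Poincar\'e inequality. The next lemma replaces the mean by a finite set of centers. It is a variant of the inequalities with several medians in \citet{menne16}, and it does not depend on the target space. We write $\lip u$ for the pointwise Lipschitz constant with respect to $d_\cM$.

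\begin{lemma}\label{lem:poincare}
Let $0<v\le v_0$ and $0<\zeta\le\frac12$. Let $u$ be a Lipschitz map from $\cM$ to a normed space, with $\|u\|\le1/\zeta$. There is a set $Y$ of at most $C\log(1/\zeta)\,(1+\mu(u\ne0)/v)$ points such that
\[
\int\dist(u,Y)\ud\mu\le C\log(1/\zeta)\,v^{1/d}\int\lip u\ud\mu+\zeta .
\]
\end{lemma}

\begin{proof}
Let $m(y,s)=\mu(\|u-y\|\le s)$. Fix $t>0$. Call $y\in u(\cM)$ heavy if $m(y,t)\ge v$ and light otherwise. Let $Y_t$ be a maximal $2t$-separated set of heavy points. The $t$-balls about its points are disjoint, and at most one contains $0$. Hence $|Y_t|\le1+\mu(u\ne0)/v$.

Let $y$ be light and $s_k=10^{-k}t$. Since $u$ is Lipschitz, $\liminf_{s\to0}s^{-d}m(y,s)>0$. So there is a first $k\ge0$ with $m(y,s_{k+1})\ge10^{-d-1}m(y,s_k)$. By minimality, $m(y,s_k)^{1/d}\le v^{1/d}s_k/t$. Lemma~\ref{lem:basic}(d), applied to $(s_k/5-\|u-y\|)_+$, gives
\[
s_k\,m(y,s_{k+1})^{\frac{d-1}d}\le C\int_{\|u-y\|\le s_k/5}\lip u\ud\mu .
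\]
Combining these three inequalities,
\[
m(y,s_k)\le\frac{Cv^{1/d}}t\int_{\|u-y\|\le s_k/5}\lip u\ud\mu .
\]
By Vitali's lemma, the light points are covered by balls $\cB(y,s_k)$ whose fifths are disjoint. Therefore $\mu(\dist(u,Y_t)>2t)\le Cv^{1/d}t^{-1}\int\lip u\ud\mu$. Let $Y$ consist of $0$ and the sets $Y_t$ for dyadic $t\in[c\zeta,1/\zeta]$. Summing the tail bounds gives the claim.
\end{proof}

The second tool is a smooth version of the multiscale decomposition of \citet{dudley}. Let $K$ be a union of at most two admissible manifolds. For each dyadic $\sigma\le4$, take a maximal $\sigma$-separated set $\{a_i^\sigma\}\subset K$. Let $\xi_i$ be a radial bump with values in $[0,1]$, equal to $1$ on $\cB(a^\sigma_i,\sigma)$ and supported in $\cB(a^\sigma_i,2\sigma)$. Put $\chi_i^\sigma=\xi_i\prod_{l<i}(1-\xi_l)$. These functions sum to $1$ on $K$. By Lemma~\ref{lem:basic}(a), their supports have bounded overlap, and their derivatives of order $j\le2$ have operator norm at most $C\sigma^{-j}$.

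For a $1$-Lipschitz function $g$, let $g_\sigma=\sum_ig(a_i^\sigma)\chi_i^\sigma$. On $K$, the function $g_4$ is constant, $|g-g_\sigma|\le2\sigma$, and
\begin{equation}\label{eq:multi}
g_\sigma-g_{2\sigma}=\sum_{i,l}\big(g(a_i^\sigma)-g(a_l^{2\sigma})\big)\chi_i^\sigma\chi_l^{2\sigma}.
\end{equation}
Every nonzero term has a coefficient of size at most $6\sigma$.

\subsection{Proof of Theorem~\ref{thm:entropy}}

The second bound follows from the first, applied with $\gamma/2$ and with $\cX$ a $\delta^2$-net of $\cB(0,1)$.

For the first bound, put $R=\delta^{-\gamma_1}$ and $\eta=R^{-a_*}$. The exponent $a_*$ is fixed in Step~4 and depends only on $d$. The exponent $\gamma_1$ is a small multiple of $\gamma$, chosen so that in particular $\eta\ge\delta^\gamma$. We write $A\lessapprox B$ if $A\le R^aB$ for small $\delta$, where $a$ depends only on $d$ and not on $a_*$. This notation absorbs constants and powers of $\log(1/\delta)$.

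Let $\epsilon\in[\delta,2]$. Suppose that $P_0,\dots,P_J\in\cP(\cX,\delta^{1+\gamma})$ satisfy $W_1(P_j,P_0)\le\epsilon$, and that $P_1,\dots,P_J$ are $\epsilon/2$-separated. We will show that
\begin{equation}\label{eq:local}
\log J\lessapprox\eta^{-3d-2}\,\delta^{-\frac d{\beta+1}}\log(2|\cX|).
\end{equation}
A maximal separated subset of a ball is a net of that ball, and $\cP$ has diameter at most $2$. Summing \eqref{eq:local} over dyadic $\epsilon$ therefore proves the theorem, once $\gamma_1/\gamma$ is small enough.

Let $P_j=f_j\mu_j$ live on $\cM_j$. Let $\pi_j$ be an optimal coupling of $y\sim P_j$ and $y'\sim P_0$, lifted to $\cM_j\times\cM_0$.

\medskip
\noindent$\bullet$ {\bf Step 1. Local views.}
Let $\sigma$ range over the dyadic numbers in $[\delta/R,4]$. Let $\Phi$ be the set of $C^2$ functions supported in $\cB(0,2R)$ whose derivatives of order $0,1,2$ have operator norm at most $1$. For $x\in\cM_0$, define the view $u_j(x)$ and its norm by
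\[
u_j(x)[\sigma,\varphi]=\sigma^{1-d}\int\varphi\Big(\frac{y-x}\sigma\Big)\ud(P_j-P_0)(y),\qquad\|u\|=\sum_\sigma\|u\|_\sigma,\quad\|u\|_\sigma=\sup_{\varphi\in\Phi}|u[\sigma,\varphi]| .
\]
We claim that
\begin{equation}\label{eq:view}
W_1(P_j,P_k)\le\frac\epsilon4+CR^d\int\|u_j-u_k\|\ud\mu_0 .
\end{equation}

Apply \eqref{eq:multi} with $K=\cM_j\cup\cM_k$. On $K$ it gives $g_\sigma-g_{2\sigma}=C\sigma\sum_i\varphi_i((\cdot-a_i^\sigma)/\sigma)$, with each $\varphi_i\in\Phi$ supported in $\cB(0,2)$. Suppose that $\dist(a_i^\sigma,\cM_0)\le R\sigma$. Then for every $x\in\cM_0\cap\cB(a_i^\sigma,(R+1)\sigma)$,
\[
\sigma\Big|\int\varphi_i\Big(\frac{y-a_i^\sigma}\sigma\Big)\ud(P_j-P_k)\Big|\le\sigma^d\|u_j(x)-u_k(x)\|_\sigma .
\]
These $x$ have measure at least $c\sigma^d$, and each $x$ serves at most $CR^d$ indices $i$. Averaging over $x$ produces the last term of \eqref{eq:view}.

The remaining terms are supported at distance at least $R\sigma/2$ from $\cM_0$. There $P_j$ and $P_k$ have mass at most $2\epsilon/(R\sigma)$. These terms contribute at most $C\epsilon/R$ at each of $O(\log(1/\delta))$ scales. The remainder $g-g_\sigma$ at the finest scale is at most $4\delta/R$. This proves \eqref{eq:view} for small $\delta$.

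\medskip
\noindent$\bullet$ {\bf Step 2. Slow variation.}
We claim that
\begin{equation}\label{eq:var}
\int\lip u_j\ud\mu_0\lessapprox\epsilon^{\frac\beta{\beta+1}} .
\end{equation}
For a unit vector $e\in T_x\cM_0$,
\[
\partial_eu_j(x)[\sigma,\varphi]=-\sigma^{-d}\int\langle e,F\rangle\ud(P_j-P_0),\qquad F(y)=(\nabla\varphi)\Big(\frac{y-x}\sigma\Big).
\]
Let $A_\sigma(x)$ be the supremum of its absolute value over $e$ and $\varphi$. Second derivatives are bounded uniformly in $\varphi$, so $\lip u_j\le\sum_\sigma A_\sigma$.

The field $F$ is bounded by $1$, is $\sigma^{-1}$-Lipschitz, and vanishes outside $\cB(x,2R\sigma)$. Let $\mathbf 1_x$ be the indicator of this ball. Then
\begin{equation}\label{eq:fubini}
\sigma^{-d}\int\mathbf 1_x(y)\ud\mu_0(x)\le CR^d\qquad\text{for all }y .
\end{equation}
Writing $P_j-P_0$ through $\pi_j$ gives a first bound, $\int A_\sigma\ud\mu_0\lessapprox\epsilon/\sigma$.

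For a second bound, split $e=\Pi_ye+\Pi_y^\perp e$, where $\Pi_y$ refers to the manifold carrying $y$. Consider the tangential part. For $l\in\{0,j\}$, let
\[
\tilde f_l(y)=\inf_a\{f_l(a)+C_f\sigma^{\beta-1}d_{\cM_l}(y,a)\}.
\]
This function is $C_f\sigma^{\beta-1}$-Lipschitz and within $C_f\sigma^\beta$ of $f_l$. Using $\xi=\tilde f_l\,\varphi((\cdot-x)/\sigma)\,e$ in \eqref{eq:fv} gives
\[
\sigma^{-d}\Big|\int\langle\Pi_ye,F\rangle\ud P_l\Big|\le CR^d\sigma^\beta .
\]
For the normal part we use $|\Pi_a^\perp e|\le|\Pi_a-\Pi_x|$, which gives
\[
\big|\langle\Pi_y^\perp e,F(y)\rangle-\langle\Pi_{y'}^\perp e,F(y')\rangle\big|\le\sum_{a\in\{y,y'\}}\mathbf 1_x(a)\Big(|\Pi_y-\Pi_{y'}|+|\Pi_a-\Pi_x|\min\Big\{2,\frac{|y-y'|}\sigma\Big\}\Big).
\]
Multiply by $\sigma^{-d}$ and integrate against $\mu_0(\mathrm dx)\,\pi_j(\mathrm dy,\mathrm dy')$. With $\cT$ defined on the disjoint union of $\cM_0$ and $\cM_j$, the result is at most
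\[
CR^d\int\Big[|\Pi_y-\Pi_{y'}|+\big(\cT_{2R\sigma}(y)+\cT_{2R\sigma}(y')\big)\sqrt{|y-y'|/\sigma}\Big]\ud\pi_j .
\]
Apply Corollary~\ref{cor:tangent} and Proposition~\ref{prop:tilt} with slack $\gamma_1$, and use Cauchy--Schwarz. Since $\epsilon\ge\delta$ and $R\sigma\ge\delta$, the last display is at most
\[
CR^d\Big[\epsilon^{\frac{1-\gamma_1}2}+(R\sigma)^{\frac{1-\gamma_1}2}\sqrt{\epsilon/\sigma}\Big]\lessapprox\sqrt\epsilon .
\]
Thus $\int A_\sigma\ud\mu_0\lessapprox\min\{\epsilon/\sigma,\ \sigma^\beta+\sqrt\epsilon\}\le C\epsilon^{\beta/(\beta+1)}$, where we used $\beta\le1$. Summing over $\sigma$ proves \eqref{eq:var}.

\medskip
\noindent$\bullet$ {\bf Step 3. Encoding one view.}
We construct finite lists $\cL_x$, independent of $j$, such that
\begin{equation}\label{eq:list}
\log|\cL_x|\lessapprox\eta^{-2d-2}\log(2|\cX|),\qquad\int\dist(u_j(x),\cL_x)\ud\mu_0(x)\lessapprox\eta\epsilon .
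\end{equation}
Let $q(y)$ be a point of $\cX$ nearest to $y$, and put
\[
\rho(y,y')=|y-y'|+\eta^{-1}\big(|y-q(y)|+|y'-q(y')|\big).
\]
Since $\delta^{1+\gamma}\le\eta\delta$, we have $\int\rho\ud\pi_j\le3\epsilon$.

Fix $x$ and $\sigma$, and let $\bar\varphi=\sigma\varphi((\cdot-x)/\sigma)$. This function is $1$-Lipschitz and its gradient is $\sigma^{-1}$-Lipschitz. Let $\Omega$ be the set of pairs with at least one point in $\cB(x,2R\sigma)$. Then
\[
\sigma^du_j(x)[\sigma,\varphi]=\int_\Omega\big(\bar\varphi(y)-\bar\varphi(y')\big)\ud\pi_j .
\]
Partition $(\cM_0\cup\cM_j)\cap\cB(x,3R\sigma)$ into at most $K_0=C(R/\eta^2)^d$ cells of diameter at most $\eta^2\sigma$. To each cell attach a point of $\cX$ nearest to it. If $a(y)$ is the point attached to the cell of $y$, then $|y-a(y)|\le\eta^2\sigma+|y-q(y)|$. We modify the integrand as follows.
\begin{itemize}
\item If $|y-y'|>\eta\sigma$, replace each of $y,y'$ that lies in $\cB(x,3R\sigma)$ by its attached point. The function $\bar\varphi$ vanishes at a point outside this ball.
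\item If $|y-y'|\le\eta\sigma$, both points lie in $\cB(x,3R\sigma)$. Replace the integrand by $\langle\nabla\bar\varphi(a(y')),q(y)-q(y')\rangle$.
\end{itemize}
In both cases the error is at most $3\eta\rho(y,y')$. The modified integral has the form
\[
\sum_{\text{cells}}\big(m\,\bar\varphi(a)+m'\langle\nabla\bar\varphi(a),v\rangle\big),
\]
where the data $(a,m,m',v)$ of each cell do not depend on $\varphi$. Here $a\in\cX$, $|m|\le2$, $0\le m'\le4$ and $\sum m'\le\int_\Omega\rho\ud\pi_j$. The vector $v$ lies in the convex hull of $0$ and the normalized differences of points of $\cX$.

By Maurey's sampling argument \citep{pisier}, $v$ is within $\eta$ of an average of $\lceil\eta^{-2}\rceil$ of these vectors. Replace $v$ by this average, and round $m$ and $m'$ to multiples of $\eta\delta\sigma^d/K_0$. The total error in $\|\cdot\|_\sigma$ is at most
\[
C\eta\sigma^{-d}\int_\Omega\rho\ud\pi_j+C\eta\delta .
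\]
Let $\cL_x$ consist of all views obtained from such discretized data, with at most $K_0$ cells at each scale. Counting the data gives the first bound in \eqref{eq:list}. Integrating the error with \eqref{eq:fubini} gives the second.

\medskip
\noindent$\bullet$ {\bf Step 4. Counting.}
Apply Lemma~\ref{lem:poincare} on $\cM_0$ to $u=(u_1,\dots,u_J)$, with the norm $\frac1J\sum_j\|u_j\|$. Take $v^{1/d}=\eta\delta^{1/(\beta+1)}$ and $\zeta=\eta\delta^{2d}$. By \eqref{eq:var}, we obtain a set $Y$ with
\[
|Y|\lessapprox\eta^{-d}\delta^{-\frac d{\beta+1}},\qquad\int\dist(u,Y)\ud\mu_0\lessapprox\eta\epsilon .
\]
Partition $\cM_0$ into sets $S_i$ according to the point of $Y$ nearest to $u(x)$, and discard null sets. Draw $x_i$ uniformly from $S_i$. Let $\ell_{ji}\in\cL_{x_i}$ be nearest to $u_j(x_i)$, and put
\[
\mathrm{err}_j=\sum_i\int_{S_i}\|u_j(x)-\ell_{ji}\|\ud\mu_0(x).
\]
By the triangle inequality and \eqref{eq:list},
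\[
\EE\,\frac1J\sum_j\mathrm{err}_j\le2\int\dist(u,Y)\ud\mu_0+\frac1J\sum_j\int\dist(u_j(x),\cL_x)\ud\mu_0\lessapprox\eta\epsilon .
\]
So for some choice of the $x_i$, at least half of the indices $j$ have $\mathrm{err}_j\lessapprox\eta\epsilon$. Suppose two of these indices $j\ne k$ have the same code $(\ell_{ji})_i$. Then \eqref{eq:view} gives $W_1(P_j,P_k)\le\epsilon/4+R^a\eta\epsilon$ with $a=a(d)$. For $a_*=a+1$ this contradicts separation. Hence $J\le2\prod_i|\cL_{x_i}|$, which is \eqref{eq:local}.\qed

\section{Proofs in Section~\ref{sec:stat}}

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

For a compactly supported $P$ and any mixture $Q$ used in $\mathcal F$, de Bruijn's identity gives
\[
\int_{t_0}^\infty\|\nabla\log q_t-\nabla\log p_t\|^2_{L^2(P_t)}\ud t=2\KL(P_{t_0}\|Q_{t_0});
\]
see \citet{song}. Write $p=p_{t_0}$ and $q=q_{t_0}$. Applying the identity to point masses shows that the density $\hat q$ selected by \eqref{eq:erm} maximizes $\sum_i\ell_q(x_i)$, where
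\[
\ell_q(x)=\EE[\log(q/p)(X_{t_0})\mid X_0=x].
\]
Let $\mathsf h^2(q)=\int(\sqrt p-\sqrt q)^2$. Jensen's inequality gives $\EE e^{\ell_q(x_1)/2}\le\int\sqrt{pq}\le e^{-\mathsf h^2(q)/2}$. Hence
\[
\EE\sum_q\exp\Big(\frac12\sum_i\ell_q(x_i)+\frac n2\mathsf h^2(q)\Big)\le|\cC| .
\]
Keep only the term $q=\hat q$, apply Jensen's inequality again, and use the maximality of $\hat q$. This yields
\[
\EE\,\mathsf h^2(\hat q)\le\min_q\KL(p\|q)+\frac{2\log|\cC|}n .
\]

The Gaussian component of $Q$ ensures $p/q\le e^{1/2}nh_{t_0}^{-D/2}$. The inequality $\KL(p\|q)\le(2+\log\sup p/q)\,\mathsf h^2(q)$ of \citet{bm} then gives $\KL(p\|q)\le CD\log n\cdot\mathsf h^2(q)$. For the element of the net nearest to $P$, an optimal coupling gives $\mathsf h^2(q)\le2\TV(p,q)\le C(\delta/\sqrt{t_0}+1/n)$. By Theorem~\ref{thm:entropy} with slack $\gamma/2$,
\[
\EE\KL(p\|\hat q)\le CD^2\log^2n\,\Big(\frac\delta{\sqrt{t_0}}+\frac{\delta^{-d/2-\gamma/2}}n\Big).
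\]
Finally, $\delta\ge1/n$ and $\delta/\sqrt{t_0}=\delta^{-d/2}/n=(nt_0^{d/4})^{-2/(d+2)}$.\qed

\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

We first show that the dictionary approximates the manifold. The next proof combines the Caccioppoli and Poincar\'e inequalities in the manner of \citet{cm}.

\begin{lemma}\label{lem:subspace}
There is a constant $s_0>0$ such that for $s\le s_0$ and $x\in\cM$, the set $\cM\cap\cB(x,s)$ lies within $Cs^2$ of a linear subspace of dimension at most $s^{-\gamma}$.
\end{lemma}

\begin{proof}
Let $k_0=\lceil6d/\gamma\rceil$ and $\rho\in[s,8^{k_0}s]$. Suppose that a subspace $F$ satisfies $\dist(\cdot,F)\le a$ on $\cM\cap\cB(x,8\rho)$, with $a\ge\rho^2$. Let $N$ project onto $F^\perp$. Put $u(y)=\chi(y)Ny$, where the cutoff $\chi$ equals $1$ on $\cB(x,2\rho)$ and is supported in $\cB(x,4\rho)$. By Lemma~\ref{lem:basic}(c), $\int\lip u\ud\mu\le Ca\rho^{d-1}$.

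Apply Lemma~\ref{lem:poincare} with $v=s^{\gamma/2}\rho^d$ and $\zeta=s^{d+2}$, and let $F'=F+\operatorname{span}Y$. The dimension grows by at most $Cs^{-\gamma/2}\log(1/s)$, and
\[
\int_{\cB(x,2\rho)}\dist(y,F')\ud\mu\le C\log(1/s)\,s^{\frac\gamma{2d}}a\rho^d+s^{d+2}.
\]
By Lemma~\ref{lem:basic}(b), $\dist(\cdot,F')\le s^{\gamma/(3d)}a+C\rho^2$ on $\cM\cap\cB(x,\rho)$. Start from $F=\{0\}$ and $a=1$, and apply this step for $\rho=8^{k_0-1}s,\dots,8s,s$.
\end{proof}

\begin{lemma}\label{lem:dict}
For large $n$, with probability at least $1-1/n$, we have $\int\dist(y,\cX)\ud P\le n^{-2/d+3\gamma_0}$.
\end{lemma}

\begin{proof}
Let $k=\lceil n^{\gamma_0}\rceil$. Split the first half of the sample into $\lceil\log_2n\rceil$ batches of size $m\asymp n/\log n$. The set $\cX$ contains the dictionary formed from each batch. Let $Z$ be the distance from a fresh sample to the dictionary of one batch. Then $Z\le1$, because every dictionary contains $0$.

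Fix $s\in[m^{-1/d},s_0]$ and partition $\cM$ into $Cs^{-d}$ cells, each inside a ball of radius $s$ centered on $\cM$. By Lemma~\ref{lem:subspace} with slack $\gamma_0$, each cell lies within $Cs^2$ of a subspace of dimension at most $k$.

Consider $m+1$ independent samples. In each cell, project the samples onto this subspace. Among the projections, select a basis of their span with maximal volume. By Cramer's rule, every other projection is a combination of the selected ones with coefficients in $[-1,1]$. Rounding the coefficients costs at most $k/n\le ks^2$. So all but $Cks^{-d}$ of the samples lie within $Cks^2$ of the dictionary formed by the others. By exchangeability,
\[
\mathbb P(Z>Cks^2)\le Cks^{-d}/m .
\]
Summing over dyadic $s$ and using $d\ge3$ gives $\EE Z\le Ck^2m^{-2/d}\le\frac12n^{-2/d+3\gamma_0}$. By Markov's inequality, each batch achieves the claimed bound with probability at least $\frac12$. The batches are independent, so all of them fail with probability at most $1/n$.
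\end{proof}

We now prove the theorem. Since $W_1(\hat P,P)\le2$, we may assume that $n$ is large. We have $\frac{\beta+1}{d+2\beta}\le\frac2{d+2}$ and $4\gamma_0\le\frac2d-\frac2{d+2}$, so $n^{-2/d+3\gamma_0}\le\delta^{1+\gamma_0}$. By Lemma~\ref{lem:dict}, $P\in\cP(\cX,\delta^{1+\gamma_0})$ outside an event of probability $1/n$. That event contributes at most $2/n$ to the risk. We condition on a first half for which it does not occur.

Some $Q\in\cC$ has $W_1(Q,P)\le\delta$. Let $\mathcal E=\max_{g\in\cG}|\int g\ud(P^{(n)}-P)|$. The class $\cG$ contains an optimal potential for the pair $(\hat Q,Q)$, so the definition of $\hat Q$ gives $W_1(\hat Q,Q)\le2(\delta+\mathcal E)$. Hence
\[
W_1(\hat Q,P)\le3\delta+2\mathcal E .
\]

Let $\sigma_0\asymp n^{-1/(d+2\beta)}$ be dyadic. We have $\log|\cX|\le Cn^{\gamma_0}\log n$, so Theorem~\ref{thm:entropy} gives $\log(2|\cG|)\le Cn^{3\gamma_0}\sigma_0^{-d}$. Decompose each $g\in\cG$ by \eqref{eq:multi} with $K=\cM$. The remainders $g-g_{\sigma_0}$ are bounded by $2\sigma_0$, and Hoeffding's maximal inequality applies to them. At each scale $\sigma\ge\sigma_0$ there are at most $C\sigma^{-d}$ nonzero products $\chi_i^\sigma\chi_l^{2\sigma}$. They do not depend on $g$ and they sum to $1$ on $\cM$. By Cauchy--Schwarz,
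\[
\EE\sum_{i,l}\Big|\int\chi_i^\sigma\chi_l^{2\sigma}\ud(P^{(n)}-P)\Big|\le C\sqrt{\sigma^{-d}/n}.
\]
Therefore
\[
\EE\,\mathcal E\le C\sigma_0\sqrt{\frac{\log(2|\cG|)}n}+C\sum_{\sigma\ge\sigma_0}\frac{\sigma^{1-d/2}}{\sqrt n}\le Cn^{2\gamma_0}\frac{\sigma_0^{1-d/2}}{\sqrt n}\le Cn^\gamma\delta .
\]

It remains to account for the initialization of the backward process. Both $\hat P$ and $\hat Q$ are supported in $\cB(0,1)$, and $\TV(\hat P,\hat Q)\le\TV(\mathsf N(0,I),\hat Q_T)$. By convexity, $\KL(\hat Q_T\|\mathsf N(0,I))\le e^{-T}+De^{-2T}\le2/n$. Pinsker's inequality gives $W_1(\hat P,\hat Q)\le2n^{-1/2}\le2\delta$.\qed

\subsection{Proofs of the Lower Bounds}\label{app:lower}

We use Assouad's lemma \citep[Section 2.7.2]{tsybakov} for families $P_\omega$, $\omega\in\{\pm1\}^m$. Suppose that flipping one sign changes $P_\omega^{\otimes n}$ by at most $1-c$ in total variation. The minimax risk is then at least $c'ma$ in either of two cases:
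\begin{itemize}
\item the loss is $W_1$, and $W_1(P_\omega,P_{\omega'})$ is at least $a$ times the Hamming distance;
\item the loss dominates a sum of $m$ nonnegative terms, and for any estimate the values of the $i$-th term before and after flipping $\omega_i$ add up to at least $a$.
\end{itemize}
On a fixed closed manifold, take $m\asymp s^{-d}$ disjoint geodesic balls $B_i$ of radius $s$. Let $\psi_i$ be a smooth bump with values in $[0,1]$, compactly supported in $B_i$ and equal to $1$ on the concentric ball $\frac12B_i$. We choose it so that $|\nabla^j\psi_i|\le Cs^{-j}$ for $j\le2$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We work on the sphere of radius $\frac12$ in $\RR^{d+1}$, with uniform density $f_0$.

For the first bound, let $\bar\psi_i$ be supported in $B_i$ with mean zero, $|\bar\psi_i|\le1$, $|\nabla\bar\psi_i|\le C/s$ and $\int\bar\psi_i^2\asymp s^d$. Take $f_\omega=f_0(1+s^\beta\sum_i\omega_i\bar\psi_i)$ with $s=n^{-1/(d+2\beta)}$. Neighboring densities have $\chi^2$-divergence $O(1/n)$. The test function $cs\sum_i(\omega_i-\omega_i')\bar\psi_i$ gives $a=cs^{d+\beta+1}$. The risk is therefore at least $cs^{\beta+1}$.

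For the second bound, let $s=n^{-1/d}$, and let $P_\omega$ be the law of $(Y,s^2\sum_i\omega_i\psi_i(Y))\in\RR^{d+2}$ with $Y$ uniform. Any further coordinates carry independent noise and play no role. These graphs have bounded second fundamental form and Lipschitz densities, so $P_\omega\in\cP$. Neighboring laws agree outside $B_i$, which the sample misses with probability $(1-Cs^d)^n\ge c$.

For $t\in[s^4,2s^4]$, let $A_{i,t}$ be the set of $(x',x'')\in\RR^{d+1}\times\RR$ with $\dist(x',\alpha_t(\frac14B_i))\le s^2$ and $|x''|\le s^2$. For each $t$ these sets are disjoint and have volume of order $s^{d+4}$. On $A_{i,t}$, the noisy density of every $P_\omega$ is at least $cs^{-4}$. The posterior probability that $Y\notin\frac12B_i$ is at most $Cs^{-2d}e^{-c/s^2}$ there. The $x''$-component of the score on $A_{i,t}$ is therefore
\[
\frac{\alpha_ts^2(\omega_i+o(1))-x''}{h_t}.
\]
It changes by at least $cs^{-2}$ when $\omega_i$ is flipped. Restricting the loss to $t\in[s^4,2s^4]$ and $x\in A_{i,t}$ gives $a=c\,s^4\cdot s^{d+4}\cdot s^{-4}\cdot s^{-4}=cs^d$. Thus $ma\ge c$.
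\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
Constants may now depend on $(\cM,\mathfrak g)$. Fix a smooth embedding $\iota$ of $\cM$ into the ball of radius $\frac14$ in $\RR^{2d+1}$, scaled so that its induced metric satisfies $\mathfrak g_\iota\le\mathfrak g/4$. Let $s=n^{-1/d}$ and $u_\omega=cs\sum_i\omega_i\psi_i$, with $c$ so small that $|u_\omega|\le\frac14$ and $|\nabla u_\omega|\le\frac12$. Then
\[
\mathfrak g'=\mathfrak g-\mathfrak g_\iota-\mathrm du_\omega\otimes\mathrm du_\omega\ge\mathfrak g/2
\]
is a smooth metric. It does not depend on $\omega$, because the bumps have disjoint supports.

By \citet[Theorem 2]{nash}, a closed smooth Riemannian $d$-manifold embeds smoothly and isometrically in an arbitrarily small ball of $\RR^{d(3d+11)/2}$. Let $\iota'$ be such an embedding of $(\cM,\mathfrak g')$ into the ball of radius $\frac14$. Each map $(\iota,u_\omega,\iota')$ is then an isometric embedding of $(\cM,\mathfrak g)$ into the unit ball. Let $P_\omega$ be the image of the uniform distribution.

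Neighboring laws again agree outside one ball $B_i$, which the sample misses with probability at least $c$. Let $\tilde u$ be a $C$-Lipschitz extension of $u_{\omega'}\circ\iota^{-1}$. The test function $(x',x'',x''')\mapsto|x''-\tilde u(x')|$ gives
\[
W_1(P_\omega,P_{\omega'})\ge c\int|u_\omega-u_{\omega'}|\ud\mu .
\]
Thus $a=cs^{d+1}$, and the risk is at least $cs=cn^{-1/d}$.
\end{proof}

\end{document}
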